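\documentclass[]{amsart}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\cN}{\mathsf{N}}
\newcommand{\cH}{\mathsf{H}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Const}{\mathrm{Const}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Thr}{\mathrm{Thr}}
\newcommand{\Idx}{\mathrm{Idx}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Col}{\mathrm{Col}}

\begin{document}

\title[A Trichotomy for Win-Lose Games]{A Trichotomy for Win-Lose Games on Classes Closed under Minors and Clique-Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Win-lose bimatrix game, Nash equilibrium, triconnected component, clique-sum, treewidth, PPAD}

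\begin{abstract}
\noindent Finding a Nash equilibrium of a win-lose bimatrix game is PPAD-complete (Abbott, Kane and Valiant, 2005 \cite{AKV05}, Chen, Deng and Teng, 2009 \cite{CDT09}). It takes polynomial time if the graph of the game is planar (Addario-Berry, Olver and Vetta, 2007 \cite{AOV07}) or $K_{3,3}$-minor-free (Datta and Krishnamurthy, 2010 \cite{DK10}). The last paper asks for a necessary and sufficient condition for hardness.

We give one for all graph classes that are closed under minors and $3$-clique-sums. If the class omits $K_4$, the problem is polynomial. If it contains $K_4$ but omits some planar graph, the exact problem is PPAD-complete and has an FPTAS. If it contains all planar graphs, even inverse polynomial approximation is PPAD-hard. In particular, hardness begins exactly at treewidth three.

The hard games of treewidth three have no $3$-connected minor with more than $600$ vertices. So, unless PPAD is solvable in polynomial time, $K_{3,3}$ is one of only finitely many $3$-connected graphs whose exclusion makes the exact problem tractable. In contrast, we give an FPTAS for all win-lose games whose triconnected components are planar or of bounded treewidth.
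\end{abstract}

\maketitle

\section{Introduction}\label{section:intro}

Every finite game has an equilibrium in mixed strategies (Nash \cite{Na51}), but finding one is complete for the class PPAD of Papadimitriou \cite{Pap94}. This was shown by Daskalakis, Goldberg and Papadimitriou \cite{DGP09} and, for two players, by Chen, Deng and Teng \cite{CDT09}. By a reduction of Abbott, Kane and Valiant \cite{AKV05}, it is already true for win-lose games, where all payoffs are $0$ or $1$. Chen, Teng and Valiant \cite{CTV07} extended this to inverse polynomial approximation. Recently, Batziou, Fearnley, Ghosh and Savani \cite{BFGS26} did so for win-lose games with at most three ones in each row and column of each matrix. None of these results restricts the minors of the graph of the game.

Restrictions on this graph have been a main source of tractable cases. Codenotti, Leoncini and Resta \cite{CLR06} solved very sparse win-lose games, and Addario-Berry, Olver and Vetta \cite{AOV07} solved planar ones. Hermelin, Huang, Kratsch and Wahlstr\"om \cite{HHKW10} used locally bounded treewidth to search for equilibria of small support. Datta and Krishnamurthy went beyond planarity by decomposing the graph into triconnected components. Their result, which comes with finer space bounds, is the following.

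\begin{theorem}(Datta and Krishnamurthy, 2010 \cite{DK10})\label{theorem:DK}
Win-lose games in which each triconnected component is planar, $K_5$ or $V_8$ can be solved in polynomial time. These include all $K_{3,3}$-minor-free games.
\end{theorem}

They closed by asking what causes the hardness of win-lose games, and for a condition that is necessary and sufficient for it. Their theorem also raises a more specific question. Can $K_5$ and $V_8$ be replaced by any finite list of graphs?

We show that the answer to the specific question is no for exact equilibria and yes for approximate ones. The exact problem is PPAD-complete for graphs of treewidth three whose $3$-connected components have at most $600$ vertices. On the other hand, there is a fully polynomial time approximation scheme (FPTAS) whenever the non-planar triconnected components have bounded treewidth (Theorem~\ref{theorem:components}).

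We answer the general question for every class $\mathcal G$ of graphs that is closed under minors and $3$-clique-sums (Theorem~\ref{theorem:main}). For win-lose games with graph in $\mathcal G$ there are three cases.
\begin{enumerate}
\item If $K_4\notin\mathcal G$, a Nash equilibrium can be found in polynomial time.
\item If $K_4\in\mathcal G$ and some planar graph is not in $\mathcal G$, the exact problem is PPAD-complete, and there is an FPTAS.
\item If all planar graphs are in $\mathcal G$, inverse polynomial approximation is PPAD-hard.
\end{enumerate}
Case (1) follows from \cite{AOV07}, and our work is in the other two. The trichotomy applies to the graphs of treewidth at most $k$ for every $k$, and to the $H$-minor-free graphs for every $4$-connected $H$. If a third payoff value is allowed, the same proofs decide the existence of an FPTAS for \emph{every} minor-closed class, assuming that PPAD is intractable (Theorem~\ref{theorem:general}).

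The closest hardness results concern games with many players. Elkind, Goldberg and Goldberg \cite{EGG06} treated graphical games of bounded pathwidth, and Deligkas, Fearnley and Savani \cite{DFS20} treated polymatrix games on trees and paths. Like the latter authors, we follow Mehta \cite{Meh14} in storing a point of an exponentially large grid in two real numbers, and we average over nearby points as in \cite{DGP09, CDT09}. In a game with many players, each part of the graph has its own unit of probability. With two players an equilibrium can ignore most of the graph, and the algorithms of \cite{AOV07, DK10} exploit exactly this. We have to prevent it with payoffs $0$ and $1$, across separating pairs, and within treewidth three.

Section~\ref{section:outline} sketches the arguments and Section~\ref{section:background} collects definitions and known results. The proofs are in Section~\ref{section:main}, and Section~\ref{section:future} lists what remains open.

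\section{Outline of Proof}\label{section:outline}

\subsection{The approximation scheme}

An undominated cycle is useful because its equilibrium extends by zeros to the whole game. We work with more general \emph{closed sets}, all of whose equilibria extend in this way. A single planar $3$-connected component yields a smaller closed set, whatever the other components are. By repeating this we remove all such components. What is left has bounded treewidth and is handled by dynamic programming.

\subsection{Hardness of exact equilibria}

We arrange small gadgets, called \emph{cells}, in a ring. If one cell receives positive probability then so does the next, and hence every equilibrium uses all the cells. A cell holds one number. It can read its predecessor, and it can read a distant cell along a chord of the ring.

Non-crossing chords keep the ring outerplanar, and they are enough to evaluate any Boolean circuit on the digits of one number. A two-dimensional fixed point problem needs a second number. We keep it in a single cell, which is read only $18$ times. This cell adds one vertex to an outerplanar graph, which gives treewidth three. Since it is read so rarely, all but a bounded part of the ring can still be cut off at separating pairs.

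\subsection{Hardness of approximate equilibria}

The construction above needs exponentially many significant values of one number, so it does not tolerate errors. If chords are drawn both inside and outside the ring, they act as two stacks. We can then store each bit on its own chord, and inverse polynomial errors do no harm. The ring stays planar, and the cells are attached to it by $3$-clique-sums.

\section{Background and Preliminaries}\label{section:background}

\subsection{Bimatrix Games}

A game is given by two matrices $M_R,M_C$ with rational entries in $[0,1]$, rows $R$ and columns $C$. It is \emph{win-lose} if all entries are $0$ or $1$. We write $n=|R|+|C|$ and $a^+=\max(a,0)$.

\begin{definition}
A pair of mixed strategies is an \emph{$\varepsilon$-equilibrium} if every pure strategy with positive probability earns within $\varepsilon$ of a best response. A Nash equilibrium is a $0$-equilibrium. An \emph{FPTAS} finds an $\varepsilon$-equilibrium in time polynomial in the input size and $1/\varepsilon$.
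\end{definition}

These are the well-supported approximate equilibria. They are polynomially equivalent to the usual ones \cite[Lemma 3.2]{CDT09}.

\begin{definition}
The \emph{graph} of a game has vertex set $R\cup C$, an arc $r\to c$ if $M_R(r,c)\neq0$, and an arc $c\to r$ if $M_C(r,c)\ne0$. Undirected notions refer to the underlying simple graph.
\end{definition}

In a win-lose game, the payoff of a vertex is thus the total probability of its out-neighbours.

\subsection{Minors and Clique-Sums}

A \emph{$k$-clique-sum} of two graphs glues them along a common clique with at most $k$ vertices, and may delete edges of that clique. A graph has \emph{treewidth} at most $k$ if it can be built by $k$-clique-sums from graphs with at most $k+1$ vertices. Clique-sums do not increase treewidth. A $(k+1)$-connected minor of a $k$-clique-sum is a minor of one of the summands.

\begin{lemma}(Robertson and Seymour, 1986 \cite{RS86})\label{lemma:grid}
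A minor-closed class that omits a planar graph has bounded treewidth.
\end{lemma}

To \emph{eliminate} a vertex with at most three neighbours is to make its neighbours pairwise adjacent and then delete it. This is undone by a $3$-clique-sum with a graph on at most four vertices. So if eliminations turn $G$ into a graph of treewidth at most three, then $G$ has treewidth at most three. If they turn $G$ into a planar graph, then $G$ is built from planar graphs by $3$-clique-sums.

\subsection{Triconnected decomposition}

A biconnected graph $G$ is built by $2$-clique-sums from its \emph{triconnected components}. These are cycles or $3$-connected graphs, they are minors of $G$, and they can be computed in polynomial time \cite{HT73}. If $T$ is a $3$-connected component, then $G$ arises from $T$ by replacing certain \emph{virtual} edges $uv$ by subgraphs attached only at $u$ and $v$. Each such $\{u,v\}$ is a separating pair of $G$. The other edges of $T$ are \emph{real}. The triconnected components of an arbitrary graph are those of its biconnected components.

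\subsection{Two PPAD-complete problems}

\begin{lemma}(Chen and Deng, 2009 \cite{CD09})\label{lemma:brouwer}
The following problem is PPAD-complete. A Boolean circuit colours $\{0,\dots,2^d-1\}^2$ with colours $1,2,3$. The points $(0,j)$ have colour $1$, the points $(i,0)$ with $i>0$ have colour $2$, and all other boundary points have colour $3$. Find a unit square whose corners show all three colours.
\end{lemma}

\begin{lemma}(Deligkas, Fearnley, Hollender and Melissourgos, 2022 \cite{DFHM22})\label{lemma:pure}
The following problem, {\sc Pure-Circuit}, is PPAD-complete. We are given nodes and gates, with each node an output of exactly one gate. Assign $0$, $1$ or $\bot$ to each node so that the following hold.
\begin{itemize}
\item A {\sc Nor} gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A {\sc Purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
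\end{itemize}
\end{lemma}

\section{The Complexity of Finding a Nash Equilibrium}\label{section:main}

We first state four lemmas and derive the theorems from them. The lemmas are proved in the subsections that follow. The first two are algorithms.

\begin{lemma}\label{lemma:remove}
Given a win-lose game with graph $G$, one can find in polynomial time either a pure Nash equilibrium or a set $S$ of strategies with the following properties. No $3$-connected component of $G[S]$ is planar. For every $\varepsilon\ge0$, every $\varepsilon$-equilibrium of the subgame on $S$ is an $\varepsilon$-equilibrium of the whole game.
\end{lemma}

\begin{lemma}\label{lemma:dp}
For every fixed $k$, there is an FPTAS for games whose graph has treewidth at most $k$.
\end{lemma}

The other two are reductions.

\begin{lemma}\label{lemma:exact}
Finding a Nash equilibrium is PPAD-hard for win-lose games whose graph has treewidth at most three and is built by $2$-clique-sums from graphs with at most $600$ vertices.
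\end{lemma}

\begin{lemma}\label{lemma:approx}
For some constant $\kappa>0$, finding a $\kappa/n^2$-equilibrium is PPAD-hard for each of the following classes:
\begin{enumerate}
\item win-lose games whose graph is built from planar graphs by $3$-clique-sums,
\item games with payoffs in $\{0,\frac12,1\}$ whose graph is planar.
\end{enumerate}
\end{lemma}

They give the following counterpart to Theorem~\ref{theorem:DK}.

\begin{theorem}\label{theorem:components}
Finding a Nash equilibrium is PPAD-complete for win-lose games of treewidth at most three that have no $3$-connected minor with more than $600$ vertices. For every fixed $k$, there is an FPTAS for win-lose games in which each triconnected component is planar or has treewidth at most $k$.
\end{theorem}

\begin{proof}
The problem is in PPAD for all bimatrix games \cite{Pap94}, so the first statement follows from Lemma~\ref{lemma:exact}. For the second, apply Lemma~\ref{lemma:remove}. A $3$-connected component of $G[S]$ is a minor of a $3$-connected component of $G$. The former is non-planar, so the latter is non-planar too and has treewidth at most $k$. Hence $G[S]$ has treewidth at most $\max(k,2)$, and Lemma~\ref{lemma:dp} applies.
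\end{proof}

We can now prove the trichotomy.

\begin{theorem}\label{theorem:main}
Let $\mathcal G$ be a class of graphs closed under minors and $3$-clique-sums, and consider win-lose games with graph in $\mathcal G$.
\begin{enumerate}
\item If $K_4\notin\mathcal G$, a Nash equilibrium can be found in polynomial time.
\item If $K_4\in\mathcal G$ and $\mathcal G$ omits a planar graph, finding a Nash equilibrium is PPAD-complete, and there is an FPTAS.
\item If $\mathcal G$ contains all planar graphs, finding a $\kappa/n^2$-equilibrium is PPAD-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (1) the graphs have no $K_4$ minor. They are therefore planar, and the algorithm of \cite{AOV07} applies. In case (2), $\mathcal G$ contains all graphs of treewidth at most three, so hardness follows from Lemma~\ref{lemma:exact}. The FPTAS follows from Lemmas~\ref{lemma:grid} and~\ref{lemma:dp}. Case (3) follows from Lemma~\ref{lemma:approx}(1).
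\end{proof}

\begin{corollary}\label{corollary:H}
Finding a Nash equilibrium of an $H$-minor-free win-lose game is PPAD-complete if $H$ is $3$-connected with more than $600$ vertices, or if $H$ is $4$-connected. For $4$-connected $H$, there is an FPTAS if $H$ is planar, and finding a $\kappa/n^2$-equilibrium is PPAD-complete otherwise.
\end{corollary}

\begin{proof}
For large $3$-connected $H$, use Theorem~\ref{theorem:components}. For $4$-connected $H$, the $H$-minor-free graphs are closed under $3$-clique-sums and include $K_4$. They include all planar graphs exactly when $H$ is non-planar.
\end{proof}

With a third payoff value, closure under clique-sums is not needed.

\begin{theorem}\label{theorem:general}
Let $\mathcal G$ be any minor-closed class, and consider games with payoffs in $[0,1]$ and graph in $\mathcal G$. If $\mathcal G$ omits a planar graph, there is an FPTAS. Otherwise, finding a $\kappa/n^2$-equilibrium is PPAD-complete, even for payoffs in $\{0,\frac12,1\}$.
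\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lemma:grid}, \ref{lemma:dp} and~\ref{lemma:approx}(2).
\end{proof}

\subsection{Removing the planar components}

\begin{definition}
A non-empty set $S$ of vertices of a win-lose game is \emph{closed} if
\begin{enumerate}
\item[(i)] every vertex of $S$ has an in-neighbour in $S$, and
\item[(ii)] for every $w\notin S$, some vertex of $S$ has arcs to all the out-neighbours of $w$ in $S$.
\end{enumerate}
\end{definition}

If $w$ has at most one out-neighbour in $S$, then (ii) for $w$ follows from (i). A closed set contains both rows and columns. When the players use only $S$, a vertex outside $S$ earns no more than some vertex of $S$ belonging to the same player. So every $\varepsilon$-equilibrium of the subgame on $S$ is one of the whole game.

\begin{proof}(of Lemma~\ref{lemma:remove})
If $G$ has no arcs, every profile is an equilibrium. Otherwise we may delete the isolated vertices, since they earn nothing. An arc $u\to v$ is a pure equilibrium if $v\to u$ is also an arc, or if $u$ has no in-neighbour. So assume that $G$ has no digons and that every vertex has an in-neighbour. Both properties pass to closed sets.

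Suppose that $G$ has a planar $3$-connected component $T$. We find a proper closed subset of $V(G)$ in polynomial time. The lemma follows by restricting to this subset and repeating.

\emph{Step 1.} If $G$ is not strongly connected, a strong component with no entering arcs is closed. If $v$ is a cut vertex, let $K$ be a component of $G-v$ containing an in-neighbour of $v$. Then $K\cup\{v\}$ is closed. So assume that $G$ is strongly connected and biconnected.

\emph{Step 2.} Let $\{u,v\}$ be a separating pair. If a component $K$ of $G-\{u,v\}$ contains a common in-neighbour of $u$ and $v$, then $K\cup\{u,v\}$ is closed. Suppose there is no common in-neighbour, and choose in-neighbours $u'$ of $u$ and $v'$ of $v$. If a component $K$ contains neither $u'$ nor $v'$, then $V(G)\setminus K$ is closed.

We may assume that this fails for every choice of $u'$ and $v'$. Then $G-\{u,v\}$ has exactly two components. One contains all in-neighbours of $u$, and the other contains all in-neighbours of $v$. In particular, $u$ and $v$ are not adjacent.

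\emph{Step 3.} Each virtual edge $uv$ of $T$ now stands for one component of $G-\{u,v\}$, which we call its \emph{piece}. Orient the edge towards the end whose in-neighbours lie in the piece. All arcs that leave the piece go to this end. Real edges keep their directions. Since $G$ is strongly connected, every vertex of $T$ has an incoming and an outgoing edge.

Embed $T$ in the plane, with $f$ faces. At each vertex, at least two angles lie between an incoming and an outgoing edge. So there are at most $2|E(T)|-2|V(T)|=2f-4$ other angles. A face whose boundary is not a directed cycle has at least two of these. Hence some face is bounded by a directed cycle $Z$.

Let $S$ consist of the vertices of $Z$ and the pieces of its virtual edges. Then $S$ satisfies (i), and it is a proper subset because $T$ is not outerplanar. A vertex in any other piece has at most one out-neighbour in $S$. So $S$ is closed unless some $w\in V(T)\setminus V(Z)$ has real arcs to two vertices $a,b$ of $Z$.

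\emph{Step 4.} In that case, follow the edge from $w$ to $a$, cross the face to $b$, and return along the edge to $w$. This closed curve separates the two paths of $Z$ between $a$ and $b$. Neither path is a single real edge, because $a$ and $b$ belong to the same player. So each path has an inner vertex or a virtual edge, and $G-\{w,a,b\}$ is disconnected.

Since there are no digons, some component $K$ of $G-\{w,a,b\}$ contains an in-neighbour of $w$. The proper subset $K\cup\{w,a,b\}$ satisfies (i). The out-neighbours in this set of any outside vertex lie in $\{w\}$ or in $\{a,b\}$, since $G$ is bipartite. As $w$ has arcs to $a$ and $b$, (ii) holds as well.
\end{proof}

\subsection{Games of bounded treewidth}

Here we use the discretization method known from graphical games \cite{KLS01, OI17}.

\begin{proof}(of Lemma~\ref{lemma:dp})
Let $K=\lceil 4n/\varepsilon\rceil$, and round the payoffs down to multiples of $1/K$. It suffices to find an $\varepsilon/2$-equilibrium of the rounded game. A Nash equilibrium of that game can be rounded to a profile with probabilities in $\frac1K\mathbb Z$, keeping all zeros and moving each entry by less than $1/K$. Each payoff moves by at most $\varepsilon/4$. So there are a profile on this grid and numbers $\alpha_R,\alpha_C\in[0,1]\cap\frac1{K^2}\mathbb Z$ with the following property. Every row earns at most $\alpha_R$, every row in the support earns at least $\alpha_R-\varepsilon/2$, and likewise for the columns and $\alpha_C$. Any such profile is an $\varepsilon/2$-equilibrium.

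Try all pairs $\alpha_R,\alpha_C$, and process a tree decomposition of width $k$ \cite{Bod96} from the leaves upwards. Charge each edge to one bag containing it. A table entry records, for each vertex of the bag, its probability and its payoff from the edges processed so far. It also records the total probability of the rows, and of the columns, that have already left the bags. When a vertex leaves, its payoff is complete and we test its conditions. At the end both totals must be $1$. Each table has $K^{O(k)}$ entries.
\end{proof}

\subsection{Simulating a ring by a game}

Both reductions pass through the following device.

\begin{definition}
A \emph{ring} is a cyclic sequence of $L\geq3$ \emph{cells}, each of type $\cN$ (negate), $\cH$ (negate and halve) or $\cS$ (step). Cell $i$ \emph{reads} a set $\In(i)$ of at most two other cells. If it reads two, at least one of them must have type $\cH$.

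A \emph{$\gamma$-state} gives each cell a value $z_i\ge0$ such that, with $m_i=\sum_{j\in\In(i)}z_j$,
\begin{itemize}
\item for type $\cN$: $|z_i-(1-m_i)^+|\le\gamma$;
\item for type $\cH$: $|z_i-\frac12(1-m_i)^+|\le\gamma$;
\item for type $\cS$: $z_i\le1+\gamma$ always, $z_i\ge1-\gamma$ if $m_i<1-\gamma$, and $z_i=0$ if $m_i>1+\gamma$.
\end{itemize}

The \emph{skeleton} of the ring has vertices $U_i$ and $y_i$ for each cell, a triangle $U_iy_iU_{i+1}$ for each $i$, and a \emph{chord} $y_jU_i$ for each $j\in\In(i)\setminus\{i-1\}$.
\end{definition}

\begin{lemma}\label{lemma:simulate}
From a ring one can construct in polynomial time a game $\Gamma'$ with payoffs in $\{0,\frac12,1\}$ and a win-lose game $\Gamma$, each with at least $L$ strategies, such that the following hold.
\begin{enumerate}
\item For $0\le\gamma\le\frac1{10}$, a $\gamma/(9n)$-equilibrium of either game yields a $\gamma$-state in polynomial time.
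\item Eliminations turn the graph of $\Gamma$ into a subgraph of the skeleton.
\item If the skeleton has a plane embedding in which all triangles $U_iy_iU_{i+1}$ are faces, then the graph of $\Gamma'$ is planar.
\item In $\Gamma$, cell $i$ consists of $U_i$ and an \emph{interior} containing $y_i$. The interior has at most $11$ vertices for types $\cN,\cH$ and $13$ for type $\cS$. Every edge leaving it ends at $U_i$ or $U_{i+1}$ or is a chord at $y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{pointer system} consists of variables, equally many linear forms in them with coefficients in $\{0,1,2\}$, and a bijection $\pi$ from variables to forms. Every variable must occur in some form. A \emph{$\delta$-solution} is a non-zero, non-negative assignment in which every form is at most $1+\delta$, and
\[ v>0\ \Longrightarrow\ \pi(v)\ge1-\delta\qquad\text{for every variable }v. \]

\emph{Step 1: from the ring to a pointer system.} Put $k=1$ for type $\cN$ and $k=2$ for type $\cH$. A cell of one of these types has variables $x_i,y_i$ and forms
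\[ U_i=x_i+ky_i+\sum_{j\in\In(i)}y_j,\qquad V_i=2x_i . \]
A cell of type $\cS$ has variables $x_i,y_i,w_i$ and forms
\[ U_i=x_i+w_i+\sum_{j\in\In(i)}y_j,\qquad V_i=2x_i,\qquad W_i=2y_i . \]
The pointers are $\pi(x_i)=U_{i+1}$, $\pi(y_i)=V_i$ and $\pi(w_i)=W_i$. We claim that a $\delta$-solution with $\delta\le\frac1{20}$ gives a $3\delta$-state $z_i=2y_i$.

If $y_i>0$ then $2x_i\ge1-\delta$. For types $\cN,\cH$, the bound on $U_i$ therefore gives $ky_i\le(1+3\delta)/2$. For type $\cS$, the bound on $W_i$ gives $y_i\le(1+\delta)/2$. By the rule on cells that read two others,
\begin{equation}\label{eq:inputs}
\sum_{j\in\In(i)}y_j\le\tfrac34(1+3\delta)<1-\delta\qquad\text{for all }i.
\end{equation}
Call a cell \emph{active} if one of its variables is positive. Some cell is active. The pointers give
\[ w_i>0\ \Longrightarrow\ y_i>0\ \Longrightarrow\ x_i>0\ \Longrightarrow\ U_{i+1}\ge1-\delta . \]
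By \eqref{eq:inputs}, the last inequality makes cell $i+1$ active. So all cells are active, and $|2U_i-2|\le2\delta$ for all $i$.

For types $\cN,\cH$ we have $2U_i=2x_i+kz_i+m_i$. From $2x_i\le1+\delta$ we get $kz_i\ge1-m_i-3\delta$. If $z_i>0$, then $2x_i\ge1-\delta$ and so $kz_i\le1-m_i+3\delta$. Hence $|kz_i-(1-m_i)^+|\le3\delta$.

For type $\cS$ we have $2U_i=2x_i+2w_i+m_i$. If $m_i<1-3\delta$, then $w_i>0$ and so $z_i\ge1-\delta$. If $m_i>1+3\delta$, then $2x_i<1-\delta$ and so $z_i=0$. This proves the claim.

\emph{Step 2: removing the coefficient $2$.} We force two variables to be equal and add them. This is the idea of the column simulations in \cite{AKV05, CTV07, BFGS26}, in a version small enough for treewidth three.

Each variable and each form above is involved in at most one coefficient $2$. Let $v$ have coefficient $2$ in the form $A$, and let $A'=\pi(v)$. Add variables $v',t$ and forms
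\[ B=v'+t,\qquad B'=v+t . \]
Replace $2v$ by $v+v'$ in $A$, and set $\pi(v)=B$, $\pi(v')=B'$, $\pi(t)=A'$. Do this for all such $v$. We claim that for $\delta\le\frac1{10}$, a $\delta$-solution of the new system restricts to a $3\delta$-solution of the old one.

If $v>0$, then $v'+t\ge1-\delta\ge v+t-2\delta$. So $v'\ge v-2\delta$ in all cases, and by symmetry $|v-v'|\le2\delta$. Each old form is therefore within $2\delta$ of its new version. Also $v,v'\le(1+3\delta)/2<1-\delta$. So if $v$ or $v'$ is positive, then $t>0$, and the old form $A'$ is at least $1-3\delta$. It remains to see that the restriction is non-zero. Whichever variable is positive, we have found an old form of value at least $1-3\delta>0$. This proves the claim.

\emph{Step 3: from a pointer system to a game.} We use an imitation game (see \cite{MT10}). The rows are the $n/2$ variables and the columns are the forms. Let $a\in\{1,2\}$ be the largest coefficient. Put $M_R(v,A)=1$ if $A=\pi(v)$, and $0$ otherwise. Let $M_C(v,A)$ be the coefficient of $v$ in $A$, divided by $a$. The system of Step 1 gives $\Gamma'$, and that of Step 2 gives $\Gamma$.

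Let $(p,q)$ be an $\varepsilon$-equilibrium with $\varepsilon<2/n$, and let $\beta$ be the best payoff of a column. Some row has probability at least $2/n$, so $\beta\ge1/n$. Under the assignment $p/(a\beta)$, each form equals the payoff of its column divided by $\beta$, and so is at most $1$. The best payoff of a row is $\max_A q_A\ge2/n>\varepsilon$. Hence $p_v>0$ implies $q_{\pi(v)}>0$, and then the form $\pi(v)$ is at least $1-\varepsilon/\beta$. We thus have an $n\varepsilon$-solution. With the two claims, this proves (1).

\emph{Step 4: the graphs.} In $\Gamma'$, cell $i$ has the path $y_iV_ix_i$ and edges from $x_i$ to $U_i$ and $U_{i+1}$. For type $\cS$ it also has the path $y_iW_iw_iU_i$. These can be drawn inside the triangle $U_iy_iU_{i+1}$, and all other edges belong to the skeleton. This proves (3).

In $\Gamma$, each coefficient $2$ contributes four more vertices, which gives (4). Eliminate them in the order $B,B',v',t$. Their neighbourhoods at the time of elimination are
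\[ \{v,v',t\},\quad\{v,v',t\},\quad\{v,t,A\},\quad\{v,A,A'\}. \]
Then eliminate $w_i,x_i,W_i,V_i$ in this order, skipping those that do not exist. Their neighbourhoods are contained in
\[ \{U_i,W_i\},\quad\{U_i,V_i,U_{i+1}\},\quad\{U_i,y_i,V_i\},\quad\{U_i,y_i,U_{i+1}\}. \]
A subgraph of the skeleton remains, which proves (2).
\end{proof}

\subsection{Computing on a ring}\label{subsection:programs}

In this subsection and the next we consider $0$-states, so all values lie in $[0,1]$. A \emph{program} is a run of consecutive cells. Its \emph{input} $s$ is the value of the cell before it, and its \emph{output} is the value of its last cell. We write programs from left to right, and use a fresh copy each time a program is mentioned. By $P(s)$ we mean the output of that copy of $P$ in the state under consideration. Unless we say otherwise, a cell reads just its predecessor.

The program $\cN$ computes $1-s$, and $\cN\,\cH$ computes $s/2$. A cell of type $\cN$ that reads nothing has value $1$. Every $c\in[0,1]$ with denominator $2^k$ arises from $1$ by $O(k+1)$ negations and halvings. This gives a program $\Const_c$ with output $c$.

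In each of the following programs, the last cell reads the underlined cell as well as its predecessor. One of those two cells has type $\cH$, as required.
\[
\begin{array}{lll}
\Sub(P)&=\underline{\cN}\;\cN\;P\;\cN\;\cH\;\cN&\text{outputs }\bigl(s-\tfrac12P(s)\bigr)^+;\\[3pt]
\Diff(P)&=\cN\;\underline{\cH}\;P\;\cN\;\cN&\text{outputs }\bigl(P(\tfrac s2)-\tfrac s2\bigr)^+;\\[3pt]
\Test(P)&=\cN\;\underline{\cH}\;P\;\cN\;\cS&\text{outputs $1$ if $P(\tfrac s2)>\tfrac s2$, and $0$ if $P(\tfrac s2)<\tfrac s2$.}
\end{array}
\]
We call the interval from the underlined cell to the last cell a \emph{bracket}. Any two brackets are nested or disjoint, and they have different ends.

The program $\cN\;\Sub(\cN\,P)\;\cN$ outputs $\min(1,s+\frac12P(s))$. So for $\lambda=2^{-k}$ with $k\ge1$, we can perform
\[ s\leftarrow s\pm\lambda P(s), \]
truncated to $[0,1]$, with one bracket around $P$. In the same way we can add or subtract a dyadic constant in $[0,\frac12]$. The threshold $\Thr_c=\Test(\Const_{c/2})\;\cN$ outputs $0$ if $s<c$ and $1$ if $s>c$.

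Now fix an instance of the problem in Lemma~\ref{lemma:brouwer}. We may assume that its circuit has $g\ge1$ {\sc Nand} gates with two inputs each, and that for $c=1,2$ one gate tells whether the colour is $c$. Put
\[ h=2^{-d-1},\qquad M=2d+2g+2,\qquad \iota(s)=\min\bigl(2^d-1,\lfloor s/h\rfloor\bigr). \]

\begin{lemma}\label{lemma:programs}
The constructions above give the following programs of polynomial length.
\begin{enumerate}
\item $\Idx$ outputs $\iota(s)2^{-d-2}$ whenever $s$ is not a multiple of $h$.
\item For $c=1,2$ and every grid point $(i,j)$, the program $\Eval_c$ on input $(i+2^dj)2^{-M}$ outputs $1$ if $(i,j)$ has colour $c$, and $0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $P$ perform $u\leftarrow u-\lambda\Thr_\lambda(u)$ for $\lambda=2^{k}h/2$ with $k=d-1,\dots,0$, and then add $\frac12$. On input $u=s/2$ no threshold meets a tie, and the total subtracted is $\iota(s)h/2$. So $\Diff(P)$ outputs $\frac12-\iota(s)h/2$. Negate this and subtract $\frac12$.

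(2) Suppose that $s=w2^{-M}$ for an integer $0\le w<2^M$. Write $\tau_l=(2^l-\frac12)2^{-M}$. To output bit $k$ of $w$, perform $s\leftarrow s-2^{l-M}\Thr_{\tau_l}(s)$ for $l=M-1,\dots,k+1$, and then apply $\Thr_{\tau_k}$. No ties occur. Used inside a bracket, this program lets us add a bit of $w$, or its negation, to $w$ at any position.

Initially, bits $0,\dots,2d-1$ hold the input of the circuit and the others are zero. Number the gates $e=0,\dots,g-1$ in topological order. For gate $e$, add the values of its two inputs at position $2d+2e$. From then on, the value of the gate is the negation of the carry bit $2d+2e+1$. Finally, output the value of the gate that tests for colour $c$.
\end{proof}

\subsection{Hardness with small triconnected components}

\begin{proof}(of Lemma~\ref{lemma:exact})
\emph{The ring.} One cell, chosen below, will be \emph{marked}. Write its value as $2Y$. A cell of type $\cN$ that reads only the marked cell, followed by a cell of type $\cH$, outputs $Y$.

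Put $\eta=h/16$ and $\theta=\eta/16$. For $q=1,\dots,9$, let $J_q$ be the program that fetches $Y$ in this way, adds $q\eta$, and applies $\Idx$. For $c=1,2$, let $\Col_{c,q}$ be the program
\[ \text{apply }\Idx;\quad\text{halve $M-d-2$ times};\quad s\leftarrow s+2^{-2g}J_q(s);\quad\text{apply }\Eval_c . \]
If neither its input $s$ nor $Y+q\eta$ is a multiple of $h$, it tells whether the point $(\iota(s),\iota(Y+q\eta))$ has colour $c$. Let $P_c$ be the program
\[
\begin{array}{l}
\text{for }q=1,\dots,9:\quad s\leftarrow s+\eta;\quad s\leftarrow s+\theta\,\Col_{c,q}(s);\\[2pt]
\text{finally}:\quad s\leftarrow (s-9\eta-3\theta)^+ .
\end{array}
\]
Our ring is
\[ \Sub\bigl(\Test(P_2)\;\Const_0\bigr)\;\;\Test(P_1), \]
closed up so that the first cell reads the last. The marked cell is the last cell of $\Test(P_2)$. The ring can be built in polynomial time. Let $\Gamma$ be its win-lose game. By Lemma~\ref{lemma:simulate}, a Nash equilibrium of $\Gamma$ yields a $0$-state.

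\emph{Correctness.} Let $2X$ be the value of the last cell of the ring. The outer $\Sub$ subtracts zero, so both $P_1$ and $P_2$ receive the input $X\in[0,\frac12]$. Let $\sigma_c$ be the sum of the outputs of $\Col_{c,1},\dots,\Col_{c,9}$. Since $9\eta+9\theta<h$, no addition in the loop is truncated, and
\[ P_c(X)=\bigl(X+\theta(\sigma_c-3)\bigr)^+ . \]
The two tests give
\begin{equation}\label{eq:tests}
\begin{array}{ll}
P_1(X)>X\Rightarrow X=\tfrac12,\qquad&P_1(X)<X\Rightarrow X=0,\\[2pt]
P_2(X)>X\Rightarrow Y=\tfrac12,&P_2(X)<X\Rightarrow Y=0.
\end{array}
\end{equation}

For both values of $c$, the input of $\Col_{c,q}$ lies in $I_q=[X+q\eta,\,X+q\eta+\eta/2]$. These nine intervals are disjoint and lie in $(X,X+h)$. The nine numbers $Y+q\eta$ are distinct and lie in $(Y,Y+h)$. Call $q$ \emph{good} if $I_q$ contains no multiple of $h$ and $Y+q\eta$ is not a multiple of $h$. At least seven indices are good.

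For a good $q$, the programs $\Col_{1,q}$ and $\Col_{2,q}$ correctly examine the same grid point, which we call its \emph{sample}. All samples lie in one unit square. Each of the at most two other indices contributes a number in $[0,1]$ to $\sigma_c$. Therefore:
\begin{enumerate}
\item[(a)] if no sample has colour $c\in\{1,2\}$, then $\sigma_c\le2$;
\item[(b)] if no sample has colour $3$, then $\sigma_1+\sigma_2\ge7$.
\end{enumerate}

If $X=0$, all samples have colour $1$. Then $\sigma_1\ge7$ and $P_1(X)>X$, contradicting \eqref{eq:tests}. So $X>0$, and $P_c(X)-X$ has the sign of $\sigma_c-3$. By \eqref{eq:tests}, $\sigma_1\ge3$. If $\sigma_1>3$, then $X=\frac12$ and all samples have first coordinate $2^d-1$. None has colour $1$, which contradicts (a). So $\sigma_1=3$.

If $\sigma_2>3$, then $Y=\frac12$ and no sample has colour $2$, which contradicts (a). If $\sigma_2<3$, then $Y=0$ and no sample has colour $3$, which contradicts (b). So $\sigma_2=3$. Now (a) and (b) show that the samples have all three colours. They can be computed from $X$ and $Y$, so the instance is solved.

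\emph{Treewidth.} Let $y^*$ be the vertex $y_i$ of the marked cell. In the skeleton, any other $y_j$ is adjacent only to $U_j$, $U_{j+1}$ and, if there is a bracket $[j,i]$, to $U_i$. Eliminate all these $y_j$. Apart from $y^*$, what remains is the cycle $U_1\dots U_L$ with the edges $U_jU_i$ and $U_{j+1}U_i$ for each bracket $[j,i]$. These edges do not cross, so this graph is outerplanar and has treewidth at most two. Adding $y^*$ raises the treewidth by at most one. By Lemma~\ref{lemma:simulate}(2), the graph of $\Gamma$ has treewidth at most three.

\emph{Separating pairs.} A \emph{stretch} from $U_a$ to $U_b$ is the part of $\Gamma$ formed by unmarked cells $a,\dots,b-1$ and the vertex $U_b$. We require that every chord from one of these cells ends at one of $U_{a+1},\dots,U_b$, and that every chord ending at one of $U_{a+1},\dots,U_{b-1}$ comes from one of these cells. By Lemma~\ref{lemma:simulate}(4), a stretch is attached to the rest of the graph only at $U_a$ and $U_b$.

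We claim that a stretch, with the edge $U_aU_b$ added, is built by $2$-clique-sums from graphs with at most $15$ vertices. This is clear for a single cell. For longer stretches we use induction and the nesting of brackets.
\begin{itemize}
\item If no bracket starts at $a$, split the stretch at $U_{a+1}$. If a bracket $[a,i]$ has $i<b$, split it at $U_i$. In both cases, glue the two shorter stretches to two sides of a triangle.
\item If $[a,b]$ is a bracket, take the interior of cell $a$ together with $U_a,U_{a+1},U_b$. Glue the stretch from $U_{a+1}$ to $U_b$ to it along an added edge $U_{a+1}U_b$.
\end{itemize}
This proves the claim.

Call a bracket \emph{large} if it contains the marked cell or one of the $18$ cells that read it. The large brackets are those of the outer $\Sub$, of $\Test(P_1)$ and $\Test(P_2)$, and, for each pair $(c,q)$, the one around $\Col_{c,q}$ and the one around its $J_q$. There are $39$ of them. Form a \emph{core} from the following vertices:
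\begin{itemize}
\item for each large bracket $[j,i]$, the interior of cell $j$ and $U_j,U_{j+1},U_i$;
\item for the marked cell $j$, its interior and $U_j,U_{j+1}$;
\item for each cell $i$ that reads the marked cell, the vertex $U_i$.
\end{itemize}
The core has at most $39\cdot14+15+18<600$ vertices. If a bracket $[j,i]$ is not large, then the core contains neither the interior of cell $j$ nor any of $U_{j+1},\dots,U_{i-1}$. So the rest of the ring consists of stretches between consecutive $U$-vertices of the core. Each is glued to the core by a $2$-clique-sum, and the claim finishes the proof.
\end{proof}

\subsection{Hardness of approximation}

\begin{proof}(of Lemma~\ref{lemma:approx})
We reduce from {\sc Pure-Circuit}. We first describe the ring in terms of $0$-states, and then bound the errors.

\emph{Wires.} A \emph{wire} with value $a$ is a chord from a cell of value $1-a$. The program $\cN\,\cN$ \emph{opens} a wire of value $s$ at its first cell and outputs $s$ again. An open wire is later \emph{closed} in one of two ways. A cell of type $\cN$ that reads only the wire outputs $a$. The program $\cN\,\cH\,\cN$, with the last cell also reading the wire, outputs $(a-s/2)^+$.

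We keep the open wires on two stacks, \emph{inner} and \emph{outer}, and only close wires that are on top. Think of the wires as one list, formed by the inner stack from bottom to top and then the outer stack from top to bottom. Closing a wire on one stack and reopening it on the other moves the gap between the stacks along the list. So at any place in the list we can:
\begin{itemize}
\item discard or duplicate a wire;
\item negate it, halve it, or apply $\Thr_{1/4}$ or $\Thr_{3/4}$ to it;
\item replace two adjacent wires $a,b$ by $(a-b/2)^+$ or by $(b-a/2)^+$.
\end{itemize}
In particular we can replace $a,b$ by their mean $\mu=1-\bigl((1-a/2)-b/2\bigr)^+$.

\emph{Operations.} A \emph{swap} of adjacent wires is the arithmetic version of the usual planar crossover \cite{McC81}. It performs
\[ (a,b)\to(a,a,b,b)\to(a,\mu,b)\to(a,\mu,\mu,b)\to\bigl(\mu-\tfrac a2,\ \mu-\tfrac b2\bigr)=\bigl(\tfrac b2,\tfrac a2\bigr) \]
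and applies $\Thr_{1/4}$ to both results. For a {\sc Nor} gate, take the mean of the inputs, apply $\Thr_{1/4}$ and negate. For a {\sc Purify} gate, duplicate the input, and apply $\Thr_{1/4}$ to one copy and $\Thr_{3/4}$ to the other.

\emph{The ring.} Start with one wire for each node on the inner stack, and move them all to the outer stack. Duplicate, discard and swap wires until each gate has its own inputs next to each other. Apply the gates. There is again one wire for each node. Swap these into the original order, gather them on the outer stack, and move them all to the inner stack. Close up the ring by identifying these final wires with the initial ones. The number $L$ of cells is polynomial.

\emph{Planarity.} Place $U_1,y_1,U_2,y_2,\dots$ on a circle. Draw the wires of the inner stack inside it and those of the outer stack outside. Wires of one stack do not cross, since they are closed in the reverse order of opening. This includes the identified wires, which are opened after all other inner wires are closed, and closed before any is opened. The bracket of a threshold contains no end of a wire, so its chord can be drawn inside. Each $y_j$ has at most one chord, and we draw $U_jU_{j+1}$ close to the circle on the side without one. The skeleton is then plane, and each triangle $U_jy_jU_{j+1}$ is a face. By Lemma~\ref{lemma:simulate}, the graph of $\Gamma'$ is planar, and that of $\Gamma$ is built from planar graphs by $3$-clique-sums.

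\emph{Errors.} A $\kappa/n^2$-equilibrium of either game yields a $\gamma$-state with $\gamma=9\kappa/n$, so $L\gamma\le9\kappa$. Consider a cell of type $\cS$ in one of the operations. Trace its input back to constants, initial wires and outputs of earlier operations. We meet only cells of types $\cN$ and $\cH$, whose rules are $1$-Lipschitz in each input. Only a bounded number of them read two cells, since moving and duplicating wires uses none that do. So the input differs by $O(L\gamma)=O(\kappa)$ from what the formulas above give on the actual values of those wires. The implied constant is absolute.

Call a value \emph{low} if it is at most $\frac18$, and \emph{high} if it is at least $\frac78$. Suppose that the formulas put the input of $\Thr_c$ at distance at least $\frac18$ from $c$. For small $\kappa$, its output is then within $O(\kappa)$ of the correct bit. It stays so, and hence stays low or high, as it is moved and duplicated. This gives the following.
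\begin{itemize}
\item A swap keeps a low wire low and a high wire high, whatever the value of the other wire.
\item The output of a {\sc Nor} gate is high if both inputs are low, and low if some input is high.
\item Both outputs of a {\sc Purify} gate are low if the input is low, and high if it is high. Every input is at distance at least $\frac14$ from one of the two thresholds, so some output is always low or high.
\end{itemize}
Assign $0$ to a node if its initial wire is low, $1$ if it is high, and $\bot$ otherwise. The final wires are the initial ones, so this assignment satisfies the conditions of Lemma~\ref{lemma:pure}.
\end{proof}

\section{Conclusion and Future Work}\label{section:future}

Assume that PPAD cannot be solved in polynomial time. Then, on a class closed under minors and $3$-clique-sums, win-lose games can be solved exactly in polynomial time if and only if the class omits $K_4$. They have an FPTAS if and only if it omits a planar graph. Under $2$-clique-sums, planar components can always be removed, but a fixed finite list of non-planar components already makes the exact problem hard.

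We have not classified all minor-closed classes of win-lose games. Theorem~\ref{theorem:components} leaves finitely many $3$-connected graphs $H$, all of treewidth three, for which $H$-minor-free games might be tractable. We did not try to optimize the constant $600$, and the exact list is open. We also do not know whether win-lose games of bounded genus have an FPTAS.

\end{document}
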